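# Logistic regression at the cost of least squares: FALKON without the Dikin ellipsoid

Claude

*Autonomous unpublished manuscript*

## Abstract

The FALKON algorithm learns kernel least-squares predictors at the optimal statistical rate in $\tilde O(n\sqrt n)$ time and $\tilde O(n)$ memory. Its known extensions to the logistic loss need a number of steps which grows with the norm of the solution. When the model is wrong, their statistical constants can also be exponential in the size of the logits. We remove both limitations.

For an arbitrary distribution, any number of classes and $d$ features, we give an algorithm which makes $O(B+\log^4 n)$ passes over the data. Each pass costs as much as one pre-conditioned iteration on a weighted least-squares problem. With high probability, the excess risk is $\tilde O(d/n)$ with respect to every parameter whose logits are bounded by $B$. The risk bound does not depend on $B$, and neither bound depends on a norm or a condition number. With Nyström projections, kernel logistic regression thus attains the least-squares rates at $\tilde O(B)$ times the cost of FALKON.

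The method rests on two ideas: 1) updates are clipped pointwise, outside the linear model, so that no Dikin ellipsoid is needed, and 2) when the clipped step could stall, the information matrix equality is violated, and this violation can itself be turned into a better predictor.

# Chapter 1. Introduction

For the square loss, large-scale kernel learning is well understood. FALKON [26] combines a Nyström projection with a pre-conditioned iterative solver, and reaches the optimal statistical accuracy in a logarithmic number of passes.

Marteau-Ferey's thesis [18] extends FALKON to weighted least squares, in order to use it as the inner step of a second-order method for losses such as the logistic loss. It leaves two questions open: whether the resulting estimator is statistically as good as in the quadratic case, and whether a small number of weighted problems is enough. The obstacle it identifies is the Dikin ellipsoid, the region where Newton's method is known to be fast, which shrinks with the regularization parameter.

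Later work answers both questions when the estimator is close to a minimizer of moderate norm [19, 20]. Outside this regime, the best step counts are polynomial in that norm [3, 19]. The estimator being computed is also a problem: for misspecified models, fast rates for empirical risk minimization require a sample size exponential in the logits [12]. Estimators which avoid this are known [1, 8, 16, 22], but none of them is known to run at the cost of FALKON.

We show that both questions have a positive answer for the logistic loss, with no assumption on the distribution, provided the output may leave the linear model. The number of passes is governed by the size of the logits instead of the norm of the parameter. The two can be very different: for a bounded target outside the RKHS, the first is constant while the second grows polynomially with $n$. In particular, if the comparator predicts no probability below $1/\mathrm{poly}(n)$, logistic and softmax regression are as easy as least squares up to logarithmic factors, both statistically and computationally.

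Chapter 2 presents the setting and earlier work. Chapter 3 describes the algorithm, and Chapter 4 states its guarantees. The proofs are in the appendices.

# Chapter 2. Background

In this chapter we fix the learning problem (section 2.1). We then recall what is known for second-order methods (section 2.2) and for estimators outside the model (section 2.3).

## 2.1 Supervised learning with the logistic loss

We observe $n$ i.i.d. copies of $Z=(X,Y)\in\mathcal X\times\mathcal Y$, where $\mathcal Y$ has $K\ge2$ elements. A *predictor* is a conditional distribution $q(y|x)$, and its risk is
$$\mathcal E(q)=\mathbb E[-\log q(Y|X)].$$

We are given a feature map $\phi:\mathcal X\times\mathcal Y\to\mathbb R^d$. For $\theta\in\mathbb R^d$, set $\theta(x,y)=\theta\cdot\phi(x,y)$ and
$$p_\theta(y|x)=\frac{e^{\theta(x,y)}}{\sum_{y'}e^{\theta(x,y')}},\qquad \operatorname{osc}_\theta(x)=\max_y\theta(x,y)-\min_y\theta(x,y).$$
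We say that the logits of $\theta$ are bounded by $B$ if $\operatorname{osc}_\theta(X)\le B$ almost surely. Our aim is a predictor whose risk is almost as small as that of the best $p_\theta$. The law of $Z$ is arbitrary.

Binary logistic regression is the case $\mathcal Y=\{-1,1\}$ and $\phi(x,y)=y\phi(x)/2$. The loss is then $\log(1+e^{-y\,\theta\cdot\phi(x)})$, and $\operatorname{osc}_\theta(x)=|\theta\cdot\phi(x)|$. Kernel methods fit this setting after a Nyström projection (section 4.3).

## 2.2 Second-order methods

Suppose in this section and the next that $\|\phi\|\le\kappa$, and let $\theta_*$ be the comparator.

For the problem regularized by $\lambda$, the path-following scheme of [19] needs $O((1+\kappa\|\theta_*\|)\log\frac1\lambda)$ Newton steps. Acceleration with a ball oracle [3] reduces this to $\tilde O((\kappa\|\theta_*\|)^{2/3})$. One can instead pre-condition with the unweighted covariance, but the curvature of the loss varies by a factor of order $e^B$ on $[-B,B]$.

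On the statistical side, [20] obtains a variance term $\mathsf{df}_\lambda/n$ once $n$ is large enough for the estimator to lie in the Dikin ellipsoid. For misspecified models, the degrees of freedom $\mathsf{df}_\lambda$ can be exponential in $B$. This is not an artefact of the analysis. Already for $d=2$ and $\kappa=1$, every estimator with values in the ball of radius $B$ has worst-case excess risk $\Omega(n^{-1/2})$ over that ball, until $n$ is exponential in $B$ [12].

## 2.3 Improper estimators

An estimator is *improper* if it need not be of the form $p_\theta$. Such estimators escape the lower bound of [12].

| Method | Excess risk (binary case) | Computation |
|---|---|---|
| Exponential weights [8] | $d\log(\kappa\Vert\theta_*\Vert n)/n$ | log-concave sampling |
| Online surrogates [16] (see [1] for $K>2$) | $\kappa\Vert\theta_*\Vert\, d\log n/n$ | $n$ sequential steps, $O(nd^2)$ time |
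| Sample minmax predictor [22] | $(d+\kappa^2\Vert\theta_*\Vert^2)/n$ | two logistic regressions per test point |
| **Theorem 1** | $d\log^8n/n$ | $O(B+\log^4n)$ passes, $\tilde O(Bnd+d^3)$ time |

High-probability bounds are obtained in [14, 27], and bounds free of any norm in [24], through exponential weights or non-convex aggregation. With $d\approx\sqrt n$ Nyström centers, a time $nd^2$ is quadratic in $n$, which is the cost FALKON was designed to avoid.

# Chapter 3. An improper second-order method

The algorithm improves a predictor $q$ over $T$ rounds, using a fresh batch of $m$ observations in each round. Fix $\delta\in(0,1)$ and set
$$L=4+\log\frac{nK}\delta,\quad T=\lceil1664L^2\rceil,\quad m=\lfloor n/T\rfloor,$$
$$k=\lceil L\rceil,\quad R=\lceil2k\log L\rceil,\quad J=\lceil22L\rceil .$$
The other inputs are a number $B\ge L$ and a ridge parameter $\rho\ge0$. The notation $\tilde O$ hides powers of $L$. If $n<\max(T,d+1)$, the algorithm returns the uniform predictor.

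## 3.1 Reduction to weighted least squares

Consider a predictor $q\ge1/(nK)$ and a batch $z_i=(x_i,y_i)$, $1\le i\le m$. We write $\mathbb E_q$ for the average over $y\sim q(\cdot|x)$ at fixed $x$.

**Definition 1 (measures and matrices).** *The observed and predicted measures are*
$$P=\frac1m\sum_i\delta_{(x_i,y_i)},\qquad Q=\frac1m\sum_i\sum_yq(y|x_i)\,\delta_{(x_i,y)} .$$
*Let $\psi_0(x,y)=(\phi(x,y),-\log q(y|x))\in\mathbb R^{d+1}$ and $\psi=\psi_0-\mathbb E_q\psi_0$. Set*
$$A=P(\psi\psi^T),\qquad H=Q(\psi\psi^T)+\rho I .$$
*Pre-conditioners are any matrices $\tilde H,W$ such that*
$$H\preceq\tilde H\preceq4H,\qquad A+H\preceq W\preceq4(A+H).\tag{3.1}$$

When $\rho=0$, vectors and matrices are restricted to the span of the $\psi(x_i,y)$, on which $H$ is invertible.

In the binary case, let $g$ be the logit of $q$. Then $\psi(x,y)=y\,q(-y|x)\,(\phi(x),-g(x))$. So $H$ and $A+H$ are the matrices of two weighted least-squares problems of the type solved in [18], with one extra feature. Their weights are respectively $q(1|x_i)q(-1|x_i)$ and $q(-y_i|x_i)$.

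A Newton step controls the change of the logits only in a weighted mean square, so a few logits may move very far. The Dikin ellipsoid is the region where the Cauchy–Schwarz inequality rules this out. We clip the change at each point instead.

To anticipate the clipping, the objective must stop rewarding large increases at the observed labels. Its curvature is then governed by $A+H$, whereas the logistic loss only controls the distance to a good comparator in the metric $H$. If $q$ were the true conditional law, $A$ and $H-\rho I$ would have the same expectation. This is the information matrix equality behind White's specification test [28]. In general $A$ can be much larger.

We therefore look for a set $S$ of pairs $(x,y)$ outside of which $A$ is dominated by $H$, and whose observed frequency is at least five times its predicted one. If $P(S)$ is small, the clipped step makes progress. If $P(S)$ is large, raising $q$ on $S$ makes progress.

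## 3.2 The algorithm

**Definition 2 (gain and cuts).** *The gain of a function $u:\mathcal X\times\mathcal Y\to[-1,1]$ is*
$$\hat G(u)=(P-Q)u-\tfrac14(P+Q)u^2 .$$
*For a function $a\ge0$ and a set $E\subset\mathcal X\times\mathcal Y$, let $\tau$ be the smallest $t\ge0$ such that*
$$P(E\cap\{a>t\})\ge5\,Q(E\cap\{a>t\}),$$
*and define $\operatorname{cut}(a,E)=E\cap\{a>\tau\}$.*

Both sides of the inequality are right-continuous step functions which vanish for large $t$. Hence $\tau$ exists and is found by sorting.

**Definition 3 (filter).** *Start from $E_0=\mathcal X\times\mathcal Y$. For $r=0,\dots,R-1$, let $A_r=P(1_{E_r}\psi\psi^T)$, draw fresh standard Gaussian variables $\xi_{ij}$, and compute for $1\le j\le J$*
$$v_j=(\tilde H^{-1}A_r)^{k-1}\tilde H^{-1}\frac1{\sqrt m}\sum_i\xi_{ij}1_{E_r}(z_i)\psi(z_i).$$
*Then set*
$$a_r=\frac1J\sum_j(v_j\cdot\psi)^2,\qquad E_{r+1}=E_r\setminus\operatorname{cut}(a_r,E_r).$$
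*The output is $S=E_0\setminus E_R$.*

**Definition 4 (surrogate).** *Let*
$$\chi(t)=t-\tfrac12(t-1)_+^2+\tfrac12(t-2)_+^2,\qquad\omega(t)=\tfrac12\big((1+t)_+^2-1\big).$$
*For $v\in\mathbb R^{d+1}$ and $b\in\mathbb R^m$, put $t_i(y)=v\cdot\psi(x_i,y)-b_i$ and*
$$\Phi(v,b)=\frac1m\sum_i\big[\chi(t_i(y_i))-\mathbb E_q\,\omega(t_i)\big],\qquad\|(v,b)\|^2=v^TWv+\frac1m\sum_ib_i^2 .$$

**Definition 5 (clipped direction).** *Given $\hat v$, let $b_0(x)$ be the unique number such that*
$$w(x,y)=\big(1+\hat v\cdot\psi(x,y)-b_0(x)\big)_+$$
*satisfies $\mathbb E_qw=1$. Define $u_1$ as $(\min(w,5)-1)/4$, rounded down to a multiple of $1/m$. Let $S'=\operatorname{cut}(u_1^2,\mathcal X\times\mathcal Y)$.*

**Algorithm 1.** Start from $q\equiv1/K$. Repeat $T$ times, each time on a fresh batch:

1. Compute $\tilde H$ and $W$, and run the filter to obtain $S$.
2. Starting from $0$, make $\lceil250B\rceil$ steps of Nesterov's accelerated gradient ascent on $\Phi$, in the norm of Definition 4. Call the result $(\hat v,\hat b)$.
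3. Compute $u_1$ and $S'$. Let $u$ be the function with the largest gain among $u_1$, $1_S$ and $1_{S'}$.
4. Replace $q$ by
$$q^+=\Big(1-\frac1n\Big)\frac{q\,e^{u/8}}{\mathbb E_qe^{u/8}}+\frac1{nK}.$$

Return the last predictor $\hat q$.

Several ingredients come from earlier work.

- Stagewise updates of the logits go back to LogitBoost [9]; see [29] for a recent global analysis of Newton boosting.
- Correcting a predictor on miscalibrated sets is the basic step of multicalibration [13], and quadratic tests appear in [11].
- The filter adapts the spectral filters of robust statistics, with their random probes and trace potentials [5, 6, 15].
- The normalization in Definition 5 is a weighted sparsemax [21].

**Complexity.** We count arithmetic operations. The exact choice $\tilde H=H$, $W=A+H$ is allowed. A sparse subspace embedding [4] is cheaper: with $O(dL)$ rows and $O(L)$ non-zero entries per column, it gives (3.1) in all rounds with probability $1-\delta$. Using it adds $\delta$ to the failure probabilities below.

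| Operation, over all rounds | Passes | Time |
|---|---|---|
| Evaluating $q$ on the batches | $1$ | $\tilde O(nKd)$ |
| Building the $2T$ pre-conditioners | $O(1)$ | $\tilde O(nKd+d^3)$ |
| Filters and cuts | $O(L^4)$ | $\tilde O(nKd)$ |
| Accelerated steps | $O(B)$ | $\tilde O(BnKd)$ |

The working memory is $\tilde O(nK+d^2)$, and a prediction costs $\tilde O(Kd)$.

# Chapter 4. Theoretical results

We first describe what one round achieves on its batch (section 4.1). We then give the statistical guarantees (section 4.2) and apply them to kernel methods (section 4.3). Throughout, $c_0$ denotes an absolute constant and
$$\nu_\theta(x)=(\operatorname{osc}_\theta(x)-B)_+ .$$

## 4.1 Results in the optimization setting

Let $\hat{\mathcal E}$ be the empirical risk on the batch.

**Proposition 1 (progress of one round).** *Fix any predictor $q\ge1/(nK)$ and any batch. The function $u$ selected in step 3 always satisfies $\hat G(u)\ge0$. With probability at least $1-\delta/(3T)$ over the Gaussian variables, it satisfies, for every $\theta$,*
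$$\hat G(u)\ge\frac1{8L}\left[\hat{\mathcal E}(q)-\hat{\mathcal E}(p_\theta)-\frac{P\nu_\theta^2+\rho(1+\|\theta\|^2)}{B^2}\right]-\frac3m .$$

This replaces the local convergence of Newton's method. It holds from any starting point, and the fraction of the gap which is recovered does not depend on the geometry of the data.

## 4.2 Guarantees in the statistical setting

**Theorem 1.** *Let $B\ge L$ and $\rho\ge0$. For every law of $Z$ and every feature map, the output of Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\mathcal E(\hat q)\le\inf_{\theta\in\mathbb R^d}\left\{\mathcal E(p_\theta)+\frac{\mathbb E\,\nu_\theta(X)^2+\rho(1+\|\theta\|^2)}{B^2}\right\}+c_0\frac{dL^8}n .$$
*The algorithm solves $O(BL^2+L^6)$ linear systems involving $O(L^2)$ distinct matrices, and makes $O(B+L^4)$ passes over the data.*

For $\rho=0$, the excess risk with respect to all parameters with logits bounded by $B$ is at most $c_0dL^8/n$. This is the parametric rate, up to the logarithmic factor. The bound $B$ appears only in the amount of computation, and logits which exceed it are charged only in mean square.

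When $B$ is very large, other solvers may be faster than step 2, for instance the one of [3]. Any of them can be used.

**Theorem 2 (arbitrary logits).** *Let $\Theta\subset\mathbb R^d$ be any non-empty set, possibly $\mathbb R^d$. Replace steps 1 and 2 by $S=\emptyset$ and $\hat v=(\hat\theta,1)/L$, where $\hat\theta$ satisfies $\hat{\mathcal E}(p_{\hat\theta})\le\inf_\Theta\hat{\mathcal E}(p_\theta)+1/n$ on the batch. Then, with probability at least $1-\delta$,*
$$\mathcal E(\hat q)\le\inf_{\theta\in\Theta}\mathcal E(p_\theta)+c_0\frac{dL^5}n .$$

Thus $O(L^2)$ ordinary logistic regressions give a fast rate with no condition on the features, the parameter or the labels.

## 4.3 Kernel logistic regression

Let $\mathcal Y=\{-1,1\}$, and let $\mathcal H$ be a separable RKHS with feature map $\phi$. We identify a real function with the predictor which has it as its logit. We make the following hypotheses.

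- **(S-1)** $\|\phi(X)\|_{\mathcal H}\le\kappa$ almost surely. We write $C=\mathbb E[\phi(X)\otimes\phi(X)]$ and $\mathcal N(\lambda)=\operatorname{Tr}(C(C+\lambda I)^{-1})$.
- **(S-2)** The risk has a minimizer $f_*$ over the closure of $\mathcal H$ in $L^2(X)$, and $|f_*(X)|\le B$ almost surely.
- **(M)** The $M$ Nyström centers are independent of the training sample, and the projection $\Pi$ on their span satisfies $\|C^{1/2}(I-\Pi)\|^2\le3\lambda$.

The model need not be correct, and $f_*$ need not belong to $\mathcal H$. Hypothesis (M) is the one used for least squares ([25]; [18, section C.2.2]). For large $n$ and $\kappa^2\log n/n\lesssim\lambda\le\|C\|$, it holds with high probability for $M=\tilde O(\kappa^2/\lambda)$ uniform centers, or for $M=\tilde O(\mathcal N(\lambda))$ centers drawn by approximate leverage scores.

**Theorem 3.** *Assume (S-1), (S-2) and (M), with $\lambda\ge1/n$ and $B\ge L$. Run Algorithm 1 on the features $\Pi\phi$, with $\rho=1/n$. With probability at least $1-\delta$,*
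$$\mathcal E(\hat q)-\mathcal E(f_*)\le2\mathcal A(\lambda)+c_0\frac{ML^8}n,\qquad\mathcal A(\lambda)=\min_{\theta\in\mathcal H}\|\theta-f_*\|^2_{L^2}+\lambda\|\theta\|_{\mathcal H}^2 .$$
*If $f_*=C^s\zeta$ with $\zeta\in\mathcal H$ and $s\in[0,1/2]$, the term $2\mathcal A(\lambda)$ can be replaced by*
$$(3\lambda)^{1+2s}\|\zeta\|_{\mathcal H}^2+\|f_*\|_{\mathcal H}^2/n .$$
*Given the centers, the sketched implementation uses $\tilde O(BnM+M^3)$ operations and kernel evaluations, and $\tilde O(n+M^2)$ memory.*

This is the bias-variance decomposition of kernel least squares, with no constant depending on $B$. It gives the following rates.

- **Basic case.** If $f_*\in\mathcal H$, take $\lambda=n^{-1/2}$ and uniform centers. The excess risk is $\tilde O((\kappa^2+\|f_*\|_{\mathcal H}^2)/\sqrt n)$. For fixed $\kappa$, the time is $\tilde O(Bn\sqrt n)$ and the memory is $\tilde O(n)$.
- **Fast rates.** If $\mathcal N(\lambda)=O(\lambda^{-\gamma})$ and $f_*=C^s\zeta$, take $\lambda=n^{-1/(1+2s+\gamma)}$ and leverage-score centers. The rate is $\tilde O\big(n^{-(1+2s)/(1+2s+\gamma)}\big)$, as for least squares [2, 18].
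- **Targets outside $\mathcal H$.** The same rate holds if $\mathcal A(\lambda)=O(\lambda^{1+2s})$ with $-\gamma/2<s<0$. Here the norm of the regularized solution, and hence the step counts of [3, 19], can grow polynomially with $n$. Ours remains $O(B+L^4)$ passes.

# Conclusion

Logistic and softmax regression reduce to $\tilde O(B)$ weighted least-squares iterations, with a statistical error which does not depend on $B$. For the logistic loss, this gives the guarantees sought in [18] without controlling the Dikin ellipsoid.

The result has limits. The estimator is not the regularized empirical risk minimizer, and the lower bound of [12] is the reason for leaving the model. We do not know whether the linear dependence of the number of solves on $B$ is necessary. The numerical constants and the powers of $L$ have not been optimized, and we report no experiments.

# Appendix A. Notations and quoted results

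We write $\eta=1/L\le1/4$, and $\lesssim$ hides absolute constants. We assume $n\ge\max(T,d+1)$. Otherwise the uniform predictor, whose risk is $\log K\le L$, already satisfies the theorems.

For a predictor $q\ge1/(nK)$ and a parameter $\theta$, let
$$\Delta(x,y)=\log\frac{p_\theta(y|x)}{q(y|x)} .$$
Then
$$P\Delta=\hat{\mathcal E}(q)-\hat{\mathcal E}(p_\theta),\quad\mathbb E_qe^\Delta=1,\quad\Delta\le L,\quad\Delta-\mathbb E_q\Delta=(\theta,1)\cdot\psi .\tag{A.1}$$
Since $p_\theta\ge e^{-\operatorname{osc}_\theta}/K$ and $\log(nK)\le B$, we also have
$$|\Delta|\le2B+\nu_\theta,\qquad|(\theta,1)\cdot\psi|\le2B+\nu_\theta .\tag{A.2}$$

We use four known facts.

**(F1)** [23, Theorem 2]. Let $\Phi$ be concave on a Euclidean space, with a $3$-Lipschitz gradient. After $j$ gradient evaluations, the accelerated method started at $0$ returns a point $\hat z$ such that $\Phi(\hat z)\ge\Phi(z)-6\|z\|^2/j^2$ for every $z$. The point $z$ need not be a maximizer.

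**(F2)** [7, Theorem 1]. If $V_1,\dots,V_m$ are independent and non-negative with $\mathbb EV_i\le1$, then
$$\mathbb P\Big(\sum_iV_i<\sum_i\mathbb EV_i+1\Big)\ge\frac1{13}.$$

**(F3)** Warren's bound, in the form of [10, Corollary 2.1], implies that $N$ polynomials of degree at most $2$ in $j$ real variables realize at most $(50N)^j$ sign vectors in $\{-,0,+\}^N$.

**(F4)** By Chernoff's bound, a chi-square variable with $J$ degrees of freedom lies in $[J/2,2J]$ with probability at least $1-2e^{-J/11}$.

# Appendix B. Analytic results

In this appendix the batch is fixed and all statements are deterministic.

## B.1 Cuts

**Lemma 1.** *The set $F=\operatorname{cut}(a,E)$ satisfies*
$$P(F)\ge5Q(F),\qquad P(a1_{E\setminus F})\le5Qa .$$
*Moreover, any set $F$ with $P(F)\ge5Q(F)$ satisfies $\hat G(1_F)\ge P(F)/2$.*

*Proof.* The first inequality is the definition of $\tau$. By minimality of $\tau$,
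$$P(a1_{E\setminus F})\le\int_0^\tau P(E\cap\{a>t\})\,dt\le5\int_0^\tau Q(a>t)\,dt\le5Qa .$$
Finally, $\hat G(1_F)=\frac34P(F)-\frac54Q(F)\ge\frac12P(F)$. □

## B.2 Maximizing the surrogate

To a parameter $\theta$ we associate the point
$$v_\theta=\eta(\theta,1),\qquad(b_\theta)_i=-\eta\,\mathbb E_q\Delta(x_i,\cdot).$$
By (A.1), the functions of Definition 4 at this point are $t_i=\eta\Delta(x_i,\cdot)$. Let $\mu=Q\min(\Delta^2,4)$.

**Lemma 2 (value of a comparator).** *For every $\theta$,*
$$\Phi(v_\theta,b_\theta)\ge\eta P\Delta+\frac\eta8\mu .$$

*Proof.* Since $\eta\Delta\le1$, we have $\chi(\eta\Delta)=\eta\Delta$. We claim that for every real $t$,
$$\omega(\eta t)\le\eta(e^t-1)-\frac\eta8\min(t^2,4).$$

- If $t\ge-2$, then $e^t-1\ge t+t^2/4$, while $\omega(\eta t)=\eta t+\eta^2t^2/2\le\eta t+\eta t^2/8$.
- If $t\le-2$, then $\omega(\eta t)\le\omega(-2\eta)=-2\eta+2\eta^2\le-3\eta/2$, while the right-hand side is at least $-3\eta/2$.

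Apply the claim to $t=\Delta$, integrate against $Q$, and use $Qe^\Delta=1$. □

The term $\mu$ is a surplus, which we now use to pay for the optimization error. Set
$$\Xi=P\nu_\theta^2+\rho(1+\|\theta\|^2).$$

**Lemma 3 (accelerated steps).** *Suppose that*
$$P(1_{S^c}\psi\psi^T)\preceq600H .\tag{B.1}$$
*Then the output of step 2 satisfies, for every $\theta$,*
$$\Phi(\hat v,\hat b)\ge\eta\big(P\Delta-\Xi/B^2\big)-P(S).$$

*Proof.*

- **Smoothness.** The functions $-\chi$ and $\omega$ are convex, with $1$-Lipschitz derivatives. Moreover, since $\mathbb E_q\psi=0$,
$$\frac1m\sum_i\big[t_i(y_i)^2+\mathbb E_qt_i^2\big]\le2v^TAv+v^THv+\frac3m\sum_ib_i^2\le3\|(v,b)\|^2 .$$
Hence $\Phi$ is concave with a $3$-Lipschitz gradient.

- **Distance to the comparator in the metric $H$.** By (A.2), $\Delta^2\le2B^2\min(\Delta^2,4)+2\nu_\theta^2$. The function $\nu_\theta$ depends only on $x$, so $Q\nu_\theta^2=P\nu_\theta^2$. Therefore
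$$v_\theta^THv_\theta+\frac1m\sum_i(b_\theta)_i^2=\eta^2\big[Q\Delta^2+\rho(1+\|\theta\|^2)\big]\le2\eta^2(B^2\mu+\Xi).$$

- **Distance in the metric $A$.** Using (B.1) outside $S$ and (A.2) on $S$,
$$v_\theta^TAv_\theta\le600\,v_\theta^THv_\theta+\eta^2\big(8B^2P(S)+2\Xi\big).$$

With (3.1), the last two bounds give
$$\|(v_\theta,b_\theta)\|^2\le5000\,\eta^2B^2\big(\mu+P(S)+\Xi/B^2\big).$$
We have $6\cdot5000/250^2\le1/2$ and $\eta^2/2\le\eta/8$. So (F1) yields
$$\Phi(\hat v,\hat b)\ge\Phi(v_\theta,b_\theta)-\frac\eta8\big(\mu+P(S)+\Xi/B^2\big).$$
We conclude with Lemma 2. □

## B.3 From the surrogate to a bounded update

**Lemma 4.** *For any $\hat v$ and any $b\in\mathbb R^m$, the objects of Definition 5 satisfy*
$$\Phi(\hat v,b)\le6\max\{\hat G(u_1),\hat G(1_{S'})\}+\frac{20}m .$$

*Proof.* Let $u_0=\min(w,5)-1\in[-1,4]$. We first show that for each $i$,
$$\chi(t_i(y_i))-\mathbb E_q\omega(t_i)\le u_0(z_i)-\mathbb E_q\omega(u_0(x_i,\cdot)).\tag{B.2}$$

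- Suppose $w(z_i)\le5$. Since $\chi(t)\le t$, the left-hand side is at most $t_i(y_i)-\mathbb E_q\omega(t_i)$. This is a concave function of $b_i$ with derivative $-1+\mathbb E_q(1+t_i)_+$, so it is largest at $b_i=b_0(x_i)$. At that point, $t_i(y_i)\le w(z_i)-1=u_0(z_i)$ and $\omega(t_i)=(w^2-1)/2\ge\omega(u_0)$.
- Suppose $w(z_i)>5$. The left-hand side is at most $2$, because $\chi\le3/2$ and $\omega\ge-1/2$. The right-hand side equals $4-\frac12(\mathbb E_q\min(w,5)^2-1)$. This is at least $2$, because $\mathbb E_q\min(w,5)^2\le5\,\mathbb E_qw=5$.

Averaging (B.2) and using $\omega(u_0)=u_0+u_0^2/2$, we get
$$\Phi(\hat v,b)\le(P-Q)u_0-\tfrac12Qu_0^2 .$$
Both $u_1$ and $u_0/4$ lie in $[-1,1]$, and $0\le u_0/4-u_1\le1/m$. Hence
$$(P-Q)u_1-2Qu_1^2\ge\tfrac14\Phi(\hat v,b)-\frac5m .$$
By Lemma 1, $Pu_1^2\le5Qu_1^2+P(S')$. Therefore
$$\hat G(u_1)\ge(P-Q)u_1-\tfrac32Qu_1^2-\tfrac14P(S')\ge\tfrac14\Phi(\hat v,b)-\tfrac14P(S')-\frac5m .$$
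It remains to use $P(S')\le2\hat G(1_{S'})$, again from Lemma 1. □

# Appendix C. Probabilistic estimates

## C.1 Optimization case: the filter

**Lemma 5.** *The output of the filter always satisfies $P(S)\ge5Q(S)$. It satisfies (B.1) with probability at least $1-\delta/(3T)$.*

*Proof.* The set $S$ is a disjoint union of cuts, so the first claim follows from Lemma 1.

Let $p=2k$ and $\Sigma_r=\tilde H^{-1/2}A_r\tilde H^{-1/2}$ for $0\le r\le R$. These matrices are positive semi-definite and decrease with $r$. Since $q\ge1/(nK)$, we have $P\le nK\,Q$ as measures, and so $\Sigma_0\preceq nK\,I$.

- **The scores.** Given the previous steps, the $v_j$ are independent centered Gaussian vectors with covariance $\tilde H^{-1/2}\Sigma_r^{p-1}\tilde H^{-1/2}$. Define
$$\bar a_r=\psi^T\tilde H^{-1/2}\Sigma_r^{p-1}\tilde H^{-1/2}\psi .$$
By (F4), we have $\bar a_r/2\le a_r\le2\bar a_r$ at all $mK$ pairs $(x_i,y)$ and for all $r<R$, except with probability $2RmKe^{-2L}$. Since $R\le3L^2\le e^L$ and $m\le n/T$, this probability is at most $2e^{-4}\delta/T\le\delta/(3T)$. We work on the event where these bounds hold.

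- **One step.** By Lemma 1 and $Q(\psi\psi^T)\preceq\tilde H$,
$$\operatorname{Tr}(\Sigma_r^{p-1}\Sigma_{r+1})=P(\bar a_r1_{E_{r+1}})\le2P(a_r1_{E_{r+1}})\le10\,Qa_r\le20\,Q\bar a_r\le20\operatorname{Tr}\Sigma_r^{p-1}.$$
Let $v$ be a unit eigenvector of $\Sigma_{r+1}$, with eigenvalue $\sigma$. By monotonicity and Jensen's inequality,
$$\sigma^{p-1}\le(v^T\Sigma_rv)^{p-1}\le v^T\Sigma_r^{p-1}v .$$
Multiplying by $\sigma$ and summing over an eigenbasis gives $\operatorname{Tr}\Sigma_{r+1}^p\le\operatorname{Tr}(\Sigma_r^{p-1}\Sigma_{r+1})$, an inequality also used in [15].

- **Iteration.** Put $\pi_r=\operatorname{Tr}\Sigma_r^p/(20^p(d+1))$. The previous point and Hölder's inequality give $\pi_{r+1}\le\pi_r^{1-1/p}$. Since $\pi_0\le(nK)^p\le e^{pL}$ and $(1-1/p)^R\le1/L$, we obtain $\pi_R\le e^p$. As $p\ge\log(d+1)$,
$$\|\Sigma_R\|\le20e\,(d+1)^{1/p}\le20e^2\le150 .$$

Thus $A_R\preceq150\tilde H\preceq600H$, which is (B.1). □

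## C.2 Statistical case: from the gain to the risk

Fix $q$. Let $\mathcal U_1$ be the class of all functions $u_1$ of Definition 5, for $\hat v\in\mathbb R^{d+1}$, together with all indicators $1\{u_1^2>\tau\}$. Let $\mathcal U_2$ be the class of indicators of unions of $R$ sets of the form $\{\sum_{j\le J}(v_j\cdot\psi)^2>\tau\}$.

These classes do not depend on the batch. Algorithm 1 selects $u$ in $\mathcal U_1\cup\mathcal U_2$, and the variant of Theorem 2 selects $u$ in $\mathcal U_1$. For a class $\mathcal U$, let $\Gamma(\mathcal U)$ be the largest number of distinct restrictions of its elements to a set $\{x_1,\dots,x_{2m}\}\times\mathcal Y$.

**Lemma 6.** *We have $\log\Gamma(\mathcal U_1)\lesssim dL$ and $\log\Gamma(\mathcal U_2)\lesssim dL^4$.*

*Proof.* The value $u_1(x,y)$ is determined by the tests $w(x,y)\ge\alpha$, for at most $2m$ fixed levels $\alpha\in(0,5]$. By the definition of $b_0(x)$, such a test is equivalent to
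$$\sum_{y'}q(y'|x)\Big(\alpha+\hat v\cdot\big(\psi(x,y')-\psi(x,y)\big)\Big)_+\le1 .$$
On $2m$ inputs, the positive parts involve at most $4m^2K^2$ affine functions of $\hat v$. Once their signs are fixed, the at most $4m^2K$ tests are themselves affine. Applying (F3) twice gives at most $(200m^2K^2)^{2(d+1)}$ restrictions of $u_1$. Each of them has at most $m+2$ level sets $\{u_1^2>\tau\}$, which proves the first bound.

Each of the $R$ sets defining an element of $\mathcal U_2$ is given by a polynomial of degree $2$ in $J(d+1)+1$ parameters. By (F3),
$$\Gamma(\mathcal U_2)\le(100mK)^{R(J(d+1)+1)},$$
and $RJ\lesssim L^3$. □

The next lemma uses the offset symmetrization of [17].

**Lemma 7.** *Let $\mathcal U$ be one of the classes $\mathcal U_1$ and $\mathcal U_1\cup\mathcal U_2$, and let the batch be independent of $q$. With probability at least $1-\delta'$, for every $u\in\mathcal U$, the predictor $q^+$ of step 4 satisfies*
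$$\mathcal E(q^+)\le\mathcal E(q)-\frac18\hat G(u)+\frac6m\log\frac{\Gamma(\mathcal U)}{\delta'}+\frac2n .$$

*Proof.* For $u\in\mathcal U$, define $h=u-\mathbb E_qu$ and $g=u^2+\mathbb E_qu^2$. Then $\hat G(u)=P(h-g/4)$.

- **The update.** We have $e^t\le1+t+t^2$ for $|t|\le1$, and $-\log(1-1/n)\le2/n$. Hence
$$\mathcal E(q^+)\le\mathcal E(q)-\frac18\,\mathbb E\Big[h(Z)-\frac18g(Z)\Big]+\frac2n .\tag{C.1}$$

- **Symmetrization.** Let
$$U=\sup_{u\in\mathcal U}\big\{P(h-g/4)-\mathbb E[h(Z)-g(Z)/8]\big\},\qquad f=h-\tfrac3{16}g .$$
Introduce an independent batch $(z_i')$ and independent uniform signs $\epsilon_i$. We have the identity
$$h(z_i)-\tfrac14g(z_i)-h(z_i')+\tfrac18g(z_i')=f(z_i)-f(z_i')-\tfrac1{16}\big(g(z_i)+g(z_i')\big).$$
Jensen's inequality and random exchanges of $z_i$ and $z_i'$ then give
$$\mathbb E\,e^{mU/48}\le\mathbb E\sup_{u\in\mathcal U}\exp\left(\frac1{48}\sum_i\Big[\epsilon_i\big(f(z_i)-f(z_i')\big)-\frac{g(z_i)+g(z_i')}{16}\Big]\right).$$

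- **Union bound.** We have $|h|\le\sqrt{2g}$ and $0\le g\le2$, so $f^2\le3g$. It follows that
$$(f(z_i)-f(z_i'))^2\le6(g(z_i)+g(z_i')).$$
Since $\cosh t\le e^{t^2/2}$ and $3/48^2=1/(16\cdot48)$, the exponential has expectation at most $1$ over the signs, for each fixed $u$. Given both batches, the supremum involves at most $\Gamma(\mathcal U)$ distinct terms. Thus $\mathbb E\,e^{mU/48}\le\Gamma(\mathcal U)$.

By Markov's inequality, $U\le\frac{48}m\log(\Gamma(\mathcal U)/\delta')$ with probability at least $1-\delta'$. We conclude with (C.1). □

# Appendix D. Final bounds

## D.1 Optimization setting

*Proof of Proposition 1.* By Lemmas 1 and 5, $\hat G(u)\ge\hat G(1_S)\ge P(S)/2\ge0$. On the event (B.1), Lemmas 3 and 4 give, for every $\theta$,
$$\eta\big(P\Delta-\Xi/B^2\big)\le\Phi(\hat v,\hat b)+P(S)\le8\hat G(u)+\frac{20}m .$$
This implies the stated bound, and Lemma 5 gives the probability. □

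## D.2 Statistical setting

*Proof of Theorem 1.* Fix $\theta$ such that
$$\mathcal E_*=\mathcal E(p_\theta)+\frac{\mathbb E\nu_\theta(X)^2+\rho(1+\|\theta\|^2)}{B^2}$$
is within $1/n$ of the infimum in the statement. Let $q_t$ be the predictor after $t$ rounds, and let $D_t=(\mathcal E(q_t)-\mathcal E_*)_+$. Note that $q_t\ge1/(nK)$ and $D_0\le\log K$.

- **No round does much harm.** Apply Proposition 1, and Lemma 7 with $\delta'=\delta/(3T)$, conditionally on the past. Their conclusions hold in all rounds with probability at least $1-2\delta/3$. On this event, by Lemma 6,
$$\mathcal E(q_{t+1})\le\mathcal E(q_t)-\tfrac18\hat G(u)+\varepsilon_0,\qquad\varepsilon_0\lesssim dL^4/m .\tag{D.1}$$
Since $\hat G(u)\ge0$, we get $D_{t+1}\le D_t+\varepsilon_0$.

- **Many batches are favorable.** Call the round which starts from $q_t$ *favorable* if $D_t=0$, or if its batch satisfies
$$P\Delta-\Xi/B^2\ge D_t-L/m .\tag{D.2}$$
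Suppose $D_t>0$, and condition on the past. The variables
$$V_i=\frac1L\Big(L-\Delta(z_i)+\frac{\nu_\theta(x_i)^2}{B^2}\Big)$$
are independent, and non-negative by (A.1). Their mean is at most $1$, because $\mathbb E\Delta(Z)=\mathcal E(q_t)-\mathcal E(p_\theta)\ge\mathbb E\nu_\theta^2/B^2$. By (F2), inequality (D.2) holds with probability at least $1/13$. This step needs no bound on the variance of the comparator's loss.

  The number of favorable rounds therefore dominates a binomial variable with parameters $T$ and $1/13$. By Chernoff's bound, it is at least $T/26\ge64L^2$, except with probability $e^{-T/104}\le\delta/3$.

- **Favorable rounds contract the gap.** In a favorable round with $D_t>0$, Proposition 1 gives $\hat G(u)\ge D_t/(8L)-4/m$. Let $\varepsilon=\varepsilon_0+1/m$. By (D.1), every favorable round satisfies
$$D_{t+1}\le\Big(1-\frac1{64L}\Big)D_t+\varepsilon .$$

Combining the three points, with probability at least $1-\delta$,
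$$D_T\le\Big(1-\frac1{64L}\Big)^{64L^2}\log K+T\varepsilon\le\frac1n+T\varepsilon .$$
Since $m\ge n/(2T)$ and $T\lesssim L^2$, we have $T\varepsilon\lesssim dL^8/n$.

Finally, each round solves $RJk+\lceil250B\rceil=O(B+L^4)$ linear systems with the matrices $\tilde H$ and $W$. Each system requires $O(1)$ passes over the batch, and the $T$ batches are disjoint. □

*Proof of Theorem 2.* Fix $\theta\in\Theta$ with risk within $1/n$ of the infimum, which we may assume finite. Here $\hat v=v_{\hat\theta}$. Apply Lemma 2 to $\hat\theta$, and then Lemma 4. Neither lemma involves $B$. We obtain
$$6\hat G(u)+\frac{20}m\ge\eta\big(\hat{\mathcal E}(q)-\hat{\mathcal E}(p_{\hat\theta})\big)\ge\eta\Big(\hat{\mathcal E}(q)-\hat{\mathcal E}(p_\theta)-\frac1n\Big).$$
Since $\hat G(u)\ge0$, the conclusion of Proposition 1 holds for this $\theta$, without the term divided by $B^2$.

We now repeat the proof of Theorem 1 with $\mathcal E_*=\mathcal E(p_\theta)$, with $\nu_\theta$ and $\rho$ set to zero, and with the class $\mathcal U_1$. Lemma 6 gives $\varepsilon\lesssim dL/m$, so that $T\varepsilon\lesssim dL^5/n$. □

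## D.3 Kernel setting

*Proof of Theorem 3.* The logistic loss has second derivative at most $1/4$, and $f_*$ minimizes the risk over a closed subspace containing $\mathcal H$. Hence, for every $h\in\mathcal H$,
$$\mathcal E(h)-\mathcal E(f_*)\le\tfrac18\|h-f_*\|_{L^2}^2 .$$
Moreover $\nu_h\le|h-f_*|$ by (S-2). Apply Theorem 1 in the range of $\Pi$, whose dimension is at most $M$, with the comparator $h=\Pi\theta$. Since $B\ge4$, we obtain for all $\theta\in\mathcal H$, after enlarging $c_0$,
$$\mathcal E(\hat q)-\mathcal E(f_*)\le\frac14\|\Pi\theta-f_*\|^2_{L^2}+\frac{\|\theta\|^2_{\mathcal H}}{16n}+c_0\frac{ML^8}n .\tag{D.3}$$

By (M),
$$\|\Pi\theta-f_*\|_{L^2}^2\le2\|\theta-f_*\|_{L^2}^2+6\lambda\|\theta\|_{\mathcal H}^2 .$$
Together with $\lambda\ge1/n$, this gives the first bound.

Suppose now that $f_*=C^s\zeta$. For a unit vector $a$ in the range of $I-\Pi$, Jensen's inequality gives $\|C^sa\|^2\le\langle a,Ca\rangle^{2s}\le(3\lambda)^{2s}$. Therefore
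$$\|\Pi f_*-f_*\|_{L^2}\le\|C^{1/2}(I-\Pi)\|\,\|(I-\Pi)C^s\|\,\|\zeta\|_{\mathcal H}\le(3\lambda)^{1/2+s}\|\zeta\|_{\mathcal H}.$$
Taking $\theta=f_*$ in (D.3) gives the second bound.

For the complexity, let $k_M(x)$ be the vector of kernel values between $x$ and the centers, and let $K_{MM}$ be their Gram matrix. The projected features have orthonormal coordinates $K_{MM}^{-1/2}k_M(x)$, with the inverse taken on the range. We never form these features. We compute $K_{MM}^{-1/2}$ once, in time $O(M^3)$, and apply it only to coefficient vectors and to sketched matrices.

A product with the data matrix of a batch then costs $O(mM+M^2)$, with kernel rows generated one at a time. A sketched pre-conditioner costs $\tilde O(mM+M^3)$. Summing over the $T$ rounds gives time $\tilde O(BnM+M^3)$ and memory $\tilde O(n+M^2)$. □
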